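# Cryptographic hardness of inverse optimal control from short demonstrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse Optimal Control (IOC) infers a cost from the behaviour of an optimal expert. For discounted nonlinear stochastic systems, Wang, Zhang and Ringh proposed a convex estimator that uses demonstrations of any fixed length $N$, and analysed its consistency. Their analysis does not say how data and computation scale with the size of the system.

In this paper, we determine the exponent of the effective horizon $H=1/(1-\alpha)$ in the length that polynomial-time estimators need. Suppose that the expert's state distribution never exceeds $\kappa$ times the initial one. Then polynomially many one-step demonstrations suffice statistically. Given a forward solver, length $N\ge H\ln\kappa+1$ also suffices computationally. Our main result is a converse, which assumes Learning With Errors (LWE) with a quasi-polynomial modulus and lets the dimension grow. For every fixed $\kappa>1$ and $\delta>0$, no polynomial-time estimator works with $N\le H^{1-\delta}$, even when the initial distribution is uniform and the forward problem has a closed-form solution. That example uses an expert who breaks ties adversarially. A second example has polynomial $\kappa$ and needs no tie-breaking. There, length $N$ is useless to every efficient estimator, whereas length $N+1$ reveals the cost exactly.

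*Key words:* Inverse optimal control, stochastic system, computational lower bound, learning with errors.

## 1 Introduction

An expert who minimizes a discounted cost plans over roughly $H=1/(1-\alpha)$ steps, but an observer often records far fewer. Wang, Zhang and Ringh [1] address this situation for systems with a known Lipschitz transition kernel and a cost that is linear in known features. They minimize the violation of Bellman's optimality conditions along demonstrations of an arbitrary fixed length $N$. After a polynomial approximation, this is a convex sum-of-squares program. Its size grows rapidly with the state dimension, and scalability is left as future work in [1].

One may hope that another relaxation would combine short demonstrations with polynomial complexity. Two obstacles are evident: the forward problem may itself be hard, and the expert may later visit states that the demonstrations rarely contain. We remove both, and show that under a standard cryptographic assumption the hope still fails. The demonstrations contain enough information, but no efficient estimator can extract it.

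### 1.1 Related works

Linear programming formulations of IOC go back to [2]. They were developed for continuous spaces in [1, 3, 4] and for noisy observations in [5]. Apprenticeship learning [6, 7] runs in polynomial time given a forward solver, but its accuracy-$\varepsilon$ guarantee uses trajectories of length about $H\log(H/\varepsilon)$. The lower bounds of [8, 9] are statistical. So are the recent fast rates for static inverse optimization [10] and for entropy-regularized IOC from complete trajectories [11].

The closest computational lower bounds that we know concern finding an optimal policy [12], exploring an unknown system [13], and imitating with a misspecified model [14]. In our setting the model is known and well specified, and planning is easy. We are not aware of an earlier computational lower bound for IOC in this setting.

Several ingredients are borrowed. Deriving hardness of learning from cryptography is due to [15], and our rounding step is that of [16]. Concealing a subset of states from one-step data resembles the statistical lower bound for offline reinforcement learning in [17]. We also use potential-based cost shaping [18] and the replacement of a history-dependent policy by a Markov one [19]. The upper bounds in Sec. 3 adapt standard arguments. The two systems in Sec. 4 are the new part.

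### 1.2 The contributions

Let $\kappa$ bound the ratio of the expert's state distribution to the initial one, uniformly in time.

i. Under LWE, IOC from demonstrations of length $N\le H^{1-\delta}$ admits no polynomial-time estimator, for any fixed $\kappa>1$ and $\delta>0$. The initial distribution is uniform and known, and the value function is explicit (Theorem 5.1).

ii. Under LWE, hardness persists when the expert's decisions are uniquely optimal, with polynomial $\kappa$ and an unknown initial distribution. No efficient estimator then brings the objective of [1] below $1-o(1)$, although its minimum is zero. One more step per demonstration permits exact recovery (Theorem 5.2).

iii. Without a limit on computation, $N=1$ suffices with polynomially many demonstrations. With a forward solver, $N\ge H\ln\kappa+1$ suffices in polynomial time (Sec. 3). Thus the exponent of $H$ in (i) is optimal.

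Sec. 2 formulates the problem, and Sec. 3 gives the two estimators. Sec. 4 constructs the hard systems, Sec. 5 proves the lower bounds, and Sec. 6 concludes.

*Notation:* We write $\langle V,\mu\rangle=\int V\,d\mu$, $(QV)(x,a)=\int V(x')Q(dx'|x,a)$ and $(y)_+=\max\{y,0\}$. The $j$-th unit vector is $\mathbf e_j$, and $\mathbb I$ is the indicator function. A quantity is *negligible* if it is $n^{-\omega(1)}$. An algorithm is *efficient* if it runs in randomized polynomial time. Statements involving $n$ are for sufficiently large $n$.

## 2 Problem formulation

Let $X=[0,1]^{n_x}$, $A=[0,1]^{n_a}$ and $\mathbb K=X\times A$. Let $\alpha\in(0,1)$ be the discount factor.

**Assumption 2.1 (System).** The kernel $Q$ is known and $L_Q$-Lipschitz in total variation. The running cost is $\bar\theta^T\varphi$, where $\varphi:\mathbb K\to\mathbb R^{n_\ell}$ is known and $L_\varphi$-Lipschitz. The parameter $\bar\theta$ lies in a known box $\Theta$. Moreover, $\|\varphi\|_2\le B$, and $\|\theta\|_2\le B$ on $\Theta$.

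Let $V_\theta$ be the optimal value function for the cost $\theta^T\varphi$, and put
$$
\psi(x,a;\theta,V)=\theta^T\varphi(x,a)+\alpha(QV)(x,a)-V(x),\qquad \psi_\theta=\psi(\cdot\,;\theta,V_\theta)\ge0 .
$$

**Assumption 2.2 (Demonstrations).** The expert uses a deterministic stationary policy $\bar\pi$ with $\psi_{\bar\theta}(x,\bar\pi(x))=0$ for all $x$. The initial distribution $\mu_1$ has support $X$. We observe $M$ independent trajectories $(x_1,a_1,\dots,x_N,a_N,x_{N+1})$.

These assumptions imply Assumptions 2.1–2.5 of [1]. The last state adds no information, since it can be simulated from $Q$. Let $\mu_t$ denote the distribution of $x_t$ under the expert. We add a quantitative version of the full-support condition.

**Assumption 2.3 (Coverage).** It holds that $\mu_t\le\kappa\mu_1$ for all $t\ge1$.

We measure an estimate $\theta$ by the expert's optimality gap under that cost,
$$
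\Gamma(\theta)=\mathbb E\sum_{t\ge1}\alpha^{t-1}\theta^T\varphi(x_t,a_t)-\langle V_\theta,\mu_1\rangle=\sum_{t\ge1}\alpha^{t-1}\,\mathbb E\,\psi_\theta(x_t,a_t). \tag{1}
$$
The function $\Gamma$ is convex, because $V_\theta$ is concave in $\theta$, and $\Gamma(\bar\theta)=0$. The estimator of [1] approximates the program
$$
\min_{\theta,V}\ \sum_{t=1}^N\mathbb E\,\psi(x_t,a_t;\theta,V)\quad\text{s.t.}\quad\psi\ge0,\quad\int_{\mathbb K}\psi\ge1, \tag{2}
$$
with additional norm bounds. The last constraint excludes trivial costs. For us the box $\Theta$ plays this role. In both of our examples, every $\theta\in\Theta$ satisfies $\int_{\mathbb K}\psi_\theta\ge1$.

A *forward solver* takes $\theta\in\Theta$ and $x\in X$. It returns $V_\theta(x)$ and the action $\pi_\theta(x)$ of an optimal stationary policy.

**Problem 2.4.** Given the demonstrations, the features, a sampler for $Q$ and a forward solver, find $\hat\theta\in\Theta$ with $\Gamma(\hat\theta)\le\varepsilon$ with probability at least $2/3$. The running time, and hence $M$, should be polynomial in $n_x,n_a,n_\ell,L_Q,L_\varphi,B,H,N,\kappa$ and $1/\varepsilon$.

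For the lower bounds, let $n$ be a size parameter and set
$$
q_1=2n^5+1,\qquad q_2=q_1+2,\qquad R=2^{\lceil\log_2n\rceil^2}.
$$
Let $\chi$ be the centred Gaussian of standard deviation $n$, rounded to the nearest integer.

**Assumption 2.5 (LWE).** Draw $s\sim\chi^n$. No efficient algorithm distinguishes, with non-negligible advantage, independent samples $(u,\,s^Tu+e\bmod q_1q_2R)$ from uniform ones. Here $u$ is uniform on $\mathbb Z_{q_1q_2R}^n$ and $e\sim\chi$.

This is decisional LWE in normal form. It follows from the worst-case quantum hardness of approximating lattice problems within quasi-polynomial factors [20, 21, 22].

## 3 The estimator construction

The first estimator restricts $V$ in (2) to be $V_\theta$. This gives up convexity, but one step is then enough.

**Proposition 3.1.** Let Assumptions 2.1–2.3 hold, and put $\Lambda=4\kappa H^2B^2/\varepsilon$. Suppose that
$$
M\ge\Lambda\big(n_\ell\ln(1+4\Lambda)+\ln(1/\delta)\big).
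$$
With probability at least $1-\delta$, every $\hat\theta\in\Theta$ such that $\psi_{\hat\theta}(x_1,a_1)=0$ on all demonstrations satisfies $\Gamma(\hat\theta)\le\varepsilon$. The parameter $\bar\theta$ is one such point.

**PROOF.** We have $0\le\psi_\theta\le2HB^2$, and $\psi_\theta$ is $2HB$-Lipschitz in $\theta$. Put $\varepsilon'=\varepsilon/(\kappa H)$, and take an $\varepsilon'/(8HB)$-net of $\Theta$ with at most $(1+4\Lambda)^{n_\ell}$ points.

If $\Gamma(\hat\theta)>\varepsilon$, then $\mathbb E\psi_{\hat\theta}(x_1,a_1)>\varepsilon'$ by (1) and coverage. The nearest net point $\theta$ then has $\mathbb E\psi_\theta(x_1,a_1)>3\varepsilon'/4$, while all its sample values are at most $\varepsilon'/4$. For a net point with such a mean, $\mathbb P(\psi_\theta>\varepsilon'/4)\ge1/\Lambda$. So all its sample values are that small with probability at most $e^{-M/\Lambda}$. A union bound completes the proof. ∎

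The second estimator follows the online approach of [7]. It replaces the unobserved tail of each demonstration by a simulated one.

Let $\Phi_\theta(x)$ and $\bar\Phi(x)$ be the expected discounted feature sums of $\pi_\theta$ and $\bar\pi$ from $x$. Run $\pi_\theta$ from $x$ to a random time $k$ with $\mathbb P(k)=(1-\alpha)\alpha^{k-1}$, and return $H\varphi(x_k,a_k)$. This is an unbiased estimate $\hat\Phi_\theta(x)$ of $\Phi_\theta(x)$. Starting from any $\theta_1\in\Theta$, use the $i$-th demonstration to compute
$$
G_i=\sum_{t=1}^N\alpha^{t-1}\varphi(x_t,a_t)+\alpha^N\hat\Phi_{\theta_i}(x_{N+1})-\hat\Phi_{\theta_i}(x_1).
$$
Let $\theta_{i+1}$ be the projection of $\theta_i-2G_i/(3H\sqrt M)$ onto $\Theta$. Return the average $\hat\theta$ of $\theta_1,\dots,\theta_M$.

**Proposition 3.2.** Let Assumptions 2.1–2.3 hold, and suppose that $\kappa\alpha^N<1$. Then
$$
\mathbb E\,\Gamma(\hat\theta)\le\frac{6HB^2}{(1-\kappa\alpha^N)\sqrt M}.
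$$
In particular, Problem 2.4 is solvable when $N\ge H\ln\kappa+1$.

**PROOF.** By coverage, $\tilde\mu=\mu_1-\alpha^N\mu_{N+1}\ge(1-\kappa\alpha^N)\mu_1$. The sum in $G_i$ has expectation $\langle\bar\Phi,\tilde\mu\rangle$, so $\mathbb E[G_i|\theta_i]=\langle\bar\Phi-\Phi_{\theta_i},\tilde\mu\rangle$. Optimality of the two policies gives, at every state,
$$
\theta_i^T(\bar\Phi-\Phi_{\theta_i})\ge0\ge\bar\theta^T(\bar\Phi-\Phi_{\theta_i}).
$$
Hence $(\theta_i-\bar\theta)^T\mathbb E[G_i|\theta_i]\ge(1-\kappa\alpha^N)\Gamma(\theta_i)$.

Since $\|G_i\|_2\le3HB$ and $\Theta$ has diameter at most $2B$, the regret bound for projected gradient descent [23] gives $\sum_i(\theta_i-\bar\theta)^TG_i\le6HB^2\sqrt M$. Take expectations and use the convexity of $\Gamma$. Finally, $N\ge H\ln\kappa+1$ implies $1-\kappa\alpha^N\ge1/H$, and Markov's inequality gives the last claim. ∎

## 4 The system construction

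Throughout Secs. 4 and 5, $N$ and $H$ are efficiently computable integers bounded by polynomials in $n$. Let $U$ be the least power of two with $U\ge nq_2R$, and put
$$
T=2n^4q_2+1,\qquad\Theta=\{1\}\times[-n^2,n^2]^n,\qquad\bar\theta=(1,s).
$$
We write $\theta=(1,\theta')$. Note that $T=O(n^9)$ and $T<q_1^2/10$. The secret $s\sim\chi^n$ satisfies $0<\|s\|_\infty\le n^2$ except with negligible probability, and we assume that it does.

The kernels and features below do not depend on $s$. Each live state contains a vector $u\in\{0,\dots,U-1\}^n$, stored in binary, which stays fixed along the trajectory.

### 4.1 From finite models to the hyper-cube

Fix $\gamma\in\{1/2,1/4,\dots\}$. We describe each system as a finite model. Its states and actions have polynomially many coordinates, each taking polynomially many values, and its features are polynomially bounded.

The first $\log_2(1/\gamma)$ state coordinates are bits. A state is *live* if they all equal one, and *dead* otherwise. A transition either leads to a live state or *kills*, which means that the next state is a uniformly random dead state. Dead states have zero features and always kill.

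If the $i$-th state coordinate takes $k_i$ values, cut the $i$-th axis of $X$ into $k_i$ equal intervals. Let $[x]$ be the cell containing $x$, viewed as a finite state, and put
$$
w(x)=\min\Big\{1,\ \frac{2n_x}{\gamma}\min_i\operatorname{dist}(k_ix_i,\mathbb Z)\Big\}.
$$
The *core* of a cell is the part where $w=1$. It fills at least a fraction $1-\gamma$ of the cell.

If the $j$-th action coordinate takes $k_j'$ values, round $a_j$ to $\lfloor k_j'a_j+\xi_j\rfloor\bmod k_j'$, with independent uniform $\xi_j\in[0,1)$. Call the result $[a]$. A uniform $a$ gives a uniform $[a]$. A finite action $r$ is played by choosing $a_j=r_j/k_j'$.

At $(x,a)$, the system makes the finite transition from $([x],[a])$ with probability $w(x)$, and kills otherwise. The next state is uniform on the core of the new cell if that cell is live, and on the whole cell if it is dead. The features are $\varphi(x,a)=w(x)\,\mathbb E\varphi^{\rm fin}([x],[a])$. We may also append *noise coordinates*, which are redrawn uniformly at each step and affect neither costs nor transitions.

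**Lemma 4.1.**

(a) The system satisfies Assumption 2.1 with constants polynomial in $n$.

(b) It holds that $V_\theta(x)=w(x)V_\theta^{\rm fin}([x])$ and $\psi_\theta(x,a)=w(x)\,\mathbb E\psi_\theta^{\rm fin}([x],[a])$.

(c) Let $\mu_1$ be uniform within each cell, with mass $1-\gamma$ spread uniformly over the dead cells. Suppose that $\kappa'\ge1$ and $\mu_t(C)\le\kappa'\mu_1(C)$ for every live cell $C$. Then $\mu_t\le\kappa'\mu_1/(1-\gamma)$.

**PROOF.** The weight $w$ and the law of $[a]$ have polynomial Lipschitz constants, and $w$ vanishes on cell boundaries. This gives (a). The function in (b) agrees with $V_\theta^{\rm fin}$ on live cores and vanishes on dead cells. It therefore satisfies Bellman's equation, with the stated residual. For (c), when $t\ge2$ the measure $\mu_t$ is uniform on each live core, and it is uniform on the dead region with mass at most one. ∎

The cell process is thus the finite model with some extra killing at the first step.

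### 4.2 The portfolio system

The state of the first system is a portfolio of binary options. Exercising an option would reveal a linear inequality satisfied by $\bar\theta$. The expert instead disposes of each option through many small trades. A trade only reveals that a hidden number is not close to a given integer.

Assume that $H\ge n^{82}N$. Put $\tau_\theta=\theta'^Tu/R$, so that $|\tau_\theta|<T$ on $\Theta$. Let $I=\{-T+1,\dots,T-1\}$. A portfolio is a vector $f\in\mathbb Z^I$, and its worth is
$$
W_\theta(f)=\sum_{j\in I}f_j|\tau_\theta-j|.
$$
For $y\in\{-T,\dots,T\}$, let $\tilde v_y=2\mathbf e_y-\mathbf e_{y-1}-\mathbf e_{y+1}$, and let the *trade* $v_y$ be its restriction to $I$. The price of the trade is $C_y(\theta)=-\sum_{k\notin I}\tilde v_{y,k}|\tau_\theta-k|$. This is linear in $\theta$ on $\Theta$, because $|\tau_\theta-k|=\operatorname{sign}(k)(k-\tau_\theta)$ for $k\notin I$. Moreover,
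$$
C_y(\theta)-W_\theta(v_y)=2(1-|\tau_\theta-y|)_+ . \tag{3}
$$

Put
$$
L=2T(2T+1),\qquad D=4L+1,\qquad m=(20D)^3,\qquad\rho=\alpha^{-LN}-1 .
$$
Since $Lm|I|=O(n^{81})$, we have $\rho m|I|\le\gamma/8$. Fix a list $y_1,\dots,y_L$ in which each element of $\{-T,\dots,T\}$ occurs $2T$ times. Define
$$
\mathcal G=\{f:\max_j|f_j-m/2|\le m^{2/3}\},\qquad\mathcal G^+=\{f:\max_j|f_j-m/2|\le m^{2/3}+3\}.
$$

A live state consists of:

- the vector $u$ and a clock $c\in\{0,\dots,LN-1\}$;
- $|I|$ groups of $m$ bits, where $f_j$ is the number of ones in group $j$;
- a register $(r,r')\in\{0,1\}^n\times\{0,1\}^{\log_2(1/\gamma)}$;
- two noise coordinates $\omega,\omega'$.

An action consists of a choice from $\{\text{decline},\text{accept},\text{quit}\}$, a sign vector $\varsigma\in\{\pm1\}^I$, and a new register content. The rules are as follows.

1. If the choice is to quit, or if $f\notin\mathcal G$, the cost is $-\alpha^{-c}\sum_jf_j\varsigma_j(\tau_\theta-j)$ and the transition kills.
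2. Otherwise the register is overwritten and the clock advances modulo $LN$. The clock value $c=iN-1$ is called *offer $i$*. Accepting there costs $\alpha^{-c}C_{y_i}(\theta)$ and adds $v_{y_i}$ to $f$. In all other cases the cost is zero and no trade is made.
3. When the clock wraps around, at most one new option arrives after the trade: $\mathbf e_j$ is added with probability $\rho f_j$.

After each step the bits are redrawn uniformly, given the new $f$. The initial distribution is uniform on $X$. Under it, $f$ has the product binomial law $\nu$.

**Lemma 4.2.** For $\theta\in\Theta$, the value of a live state is $V_\theta^{\rm fin}=-\alpha^{-c}W_\theta(f)$. On $\mathcal G$, declining has $\psi_\theta^{\rm fin}=0$, and accepting offer $i$ has
$$
\psi_\theta^{\rm fin}=2\alpha^{-c}(1-|\tau_\theta-y_i|)_+ .
$$
Moreover, $\int_{\mathbb K}\psi_\theta\ge1$.

**PROOF.** Use the stated function as a candidate. Quitting has residual $\alpha^{-c}\sum_jf_j\big(|\tau_\theta-j|-\varsigma_j(\tau_\theta-j)\big)\ge0$, with equality for the correct signs. The factor $\alpha^{-c}$ cancels the discount while the clock advances. At the wrap, the arrival multiplies the expected portfolio by $1+\rho=\alpha^{-LN}$, which has the same effect. So declining has residual zero, and (3) gives the residual of accepting. Hence Bellman's equation holds.

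Quitting with uniform signs has mean residual at least $W_\theta(f)$, and the $\nu$-mean of $W_\theta(f)$ is at least $m/2$. Thus $\int_{\mathbb K}\psi_\theta\ge\gamma(1-\gamma)m/6\ge1$. ∎

We need two facts about $\nu$. By Hoeffding's inequality, $\nu(\mathcal G^c)$ is negligible. Also,
$$
\nu(f')\le2\nu(f)\qquad\text{if }f\in\mathcal G^+,\ \|f'-f\|_1\le D. \tag{4}
$$
Indeed, a shortest lattice path from $f$ to $f'$ stays within $2m^{2/3}$ of $m/2$ in each coordinate. Each step changes $\nu$ by a factor of at most $(1+4m^{-1/3})/(1-4m^{-1/3})\le e^{1/(2D)}$.

We now build the expert in three stages. Fix $u$ and let $z=\lfloor\tau_{\bar\theta}\rfloor$. By Lemma 4.2, accepting offer $i$ is optimal whenever $y_i\notin\{z,z+1\}$.

*The working rule.* For $j\in I$, put $k_y^j=(y-j)_+$ if $j>z$, and $k_y^j=(j-y)_+$ if $j\le z$. Then $k_y^j\le2T$ and $k_z^j=k_{z+1}^j=0$. Taking second differences in $y$ gives
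$$
\sum_{y=-T}^Tk_y^jv_y=-\mathbf e_j .
$$
Let $b_i^j=1$ if $i$ is among the first $k_{y_i}^j$ occurrences of $y_i$ in the list, and let $b_i^j=0$ otherwise.

Consider an auxiliary process on $\mathbb Z^I$. Draw $F_0\sim\nu$, and let $J=j$ with probability $\rho F_{0,j}$. With the remaining probability let $J=\emptyset$, where $\mathbf e_\emptyset=0$ and $b_i^\emptyset=0$. Put
$$
F_1=F_0+\mathbf e_J,\qquad F_{i+1}=F_i+b_i^Jv_{y_i}.
$$
Then $F_{L+1}=F_0$. Let $d_i$ be the law of $F_i$, and let $p_i(f)=\mathbb P(b_i^J=1\,|\,F_i=f)$. The *working rule* accepts offer $i$ with probability $p_i(f)$. It maps $d_i$ to $d_{i+1}$ for $i<L$. It maps $d_L$ to $\nu$, which the arrival then maps to $d_1$.

Let $f\in\mathcal G^+$. The event $J=\emptyset$ contributes between $(1-\gamma/8)\nu(f)$ and $\nu(f)$ to $d_i(f)$. Since $\|F_i-F_0\|_1\le D$, (4) shows that all other values of $J$ together contribute at most $(\gamma/4)\nu(f)$. Therefore, on $\mathcal G^+$,
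$$
(1-\gamma/8)\,\nu\le d_i\le(1+\gamma/4)\,\nu,\qquad p_i\le\gamma/2 . \tag{5}
$$
Moreover, $p_i=0$ if $y_i\in\{z,z+1\}$.

*The decoy rule.* Define
$$
\bar p_i=\frac\gamma2\sum_{\sigma=1}^2\mathbb I\big[(y_i-z)\bmod q_\sigma\notin\{0,1\}\big]. \tag{6}
$$
This vanishes if $y_i\in\{z,z+1\}$, and it lies in $[\gamma/2,\gamma]$ otherwise. To see the latter, suppose that $y_i-z$ has residues $r_1,r_2\in\{0,1\}$, and write $y_i-z=r_2+kq_2$. Then $|k|<q_1/4$, and $q_1$ divides $2k+r_2-r_1$. Hence $2k=r_1-r_2$, so $k=0$.

By (5), the number $(\bar p_i-(1-\gamma)p_i(f))/\gamma$ is thus a probability. The *decoy rule* accepts with this probability.

The expert has a private mode, which is initially "decoy" with probability $\gamma$ and "working" otherwise. It declines between offers. At an offer it applies the rule of its mode, and it is in working mode from then on. Outside $\mathcal G$ it quits with the correct signs. All these actions are optimal. The first offer is accepted with probability exactly $\bar p_i$, for every $f\in\mathcal G$.

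*Making the expert deterministic and stationary.* Draw two uniformly random secret functions,
$$
h:\{0,1\}^n\to\{0,1\}^{\log_2(1/\gamma)},\qquad h':\{0,1\}^n\to[0,1).
$$
The mode is "decoy" exactly when the register satisfies $r'=h(r)$. To set its next mode, the expert writes a uniformly random register content among those encoding that mode. It reads all its random choices from the digits of
$$
\xi=\big(\omega+h'(\text{first $n$ binary digits of }\omega')\big)\bmod1 .
$$
Components of the action that we have not specified are set to fixed values.

This defines a measurable map $\bar\pi:X\to A$. For fixed $h$ and $h'$, the successive values of $\xi$ are independent and uniform. A uniform register encodes "decoy" with probability exactly $\gamma$. So $\bar\pi$ realizes the process described above.

**Lemma 4.3.** For all $h$ and $h'$, the expert satisfies $\mu_t\le(1-\gamma)^{-5}\mu_1$ for every $t$.

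**PROOF.** Condition on $u$ and on the initial clock value. Both are uniform, and at any given time the clock determines its initial value. We track the sub-probability law of the surviving trajectories.

Until the first offer, say offer $i$, the portfolio and the mode do not change, so their law is bounded by the initial one. After that trade, the portfolio is supported on $\mathcal G^+$. By (4), its law is at most
$$
(1-\bar p_i)\nu(f)+\bar p_i\nu(f-v_{y_i})\le(1+\gamma)\nu(f).
$$
If $i<L$, this is at most $\frac{1+\gamma}{1-\gamma/8}d_{i+1}$ by (5). If $i=L$, the arrival maps it to at most $(1+\gamma)d_1$.

From then on the expert uses the working rule, which cycles through the laws $d_i$, and killing only removes mass. Every later portfolio lies in $\mathcal G^+$. By (5), its law is at most
$$
\frac{(1+\gamma)(1+\gamma/4)}{1-\gamma/8}\,\nu\le(1-\gamma)^{-3}\nu .
$$
The working mode has initial probability $1-\gamma$. Given the portfolio and the mode, the bits and the register are uniform, as they are initially. So Lemma 4.1(c) applies with $\kappa'=(1-\gamma)^{-4}$. ∎

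### 4.3 The residue system

In the second system the agent keeps a guess of a hidden integer, and it rewrites the two residues of this guess in turn. Each decision reveals one residue.

Let $\gamma=1/2$ and $P=q_1q_2$, and assume that $H\ge n^{21}N$. A live state consists of $u$, an offset $b\in\{0,\dots,R-1\}$ stored in binary, an integer $y$ with $|y|<P/2$, and a clock $c\in\{0,\dots,2N-1\}$. The offset stays fixed, and the clock advances modulo $2N$. In this system we put $\tau_\theta=(\theta'^Tu-b)/R$, so again $|\tau_\theta|<T$ on $\Theta$.

The clock value $c=\sigma N-1$, for $\sigma\in\{1,2\}$, is a *decision of type $\sigma$*. There, the action $r\in\mathbb Z_P$ replaces $y$ by the integer $y'$ with $|y'|<P/2$ that is congruent to $r$ modulo $q_\sigma$ and to $y$ modulo the other modulus. The cost is
$$
N(y^2-2y\tau_\theta)\quad\text{if }y'=y,\qquad2NP^2\quad\text{if }y'\ne y .
$$
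At other clock values, $y$ is unchanged and the cost is zero. For given $u$ and $b$ this is a problem with $2NP$ states, so linear programming gives an efficient forward solver.

Under $\mu_1$, the state is live with probability $1/2$. In that case $u$, $y$ and $c$ are independent and uniform, and $b=(s^Tu+e)\bmod R$ with $e\sim\chi$. Otherwise $\mu_1$ is as in Lemma 4.1(c). Since $\chi$ has full support, so does $\mu_1$.

Put $z=(s^Tu+e-b)/R\in\mathbb Z$. Then $|\tau_{\bar\theta}-z|=|e|/R\le1/4$, except with negligible probability.

**Lemma 4.4.**

(a) Suppose that $|\tau_{\bar\theta}-z|\le1/4$ for an integer $z$. At every decision of type $\sigma$, the residue $z\bmod q_\sigma$ is optimal, and every other residue has $\psi_{\bar\theta}^{\rm fin}\ge N/4$.

(b) Under every policy, the state distribution is at most $2P\mu_1$ at all times.

(c) For every $\theta\in\Theta$, it holds that $\int_{\mathbb K}\psi_\theta\ge q_1/4$.

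**PROOF.** (a) Write $\tau=\tau_{\bar\theta}$ and $\beta=\alpha^N$. Divide the costs by $N$ and subtract $z^2-2z\tau$ at each decision. This does not affect optimality, since the decision times do not depend on the policy. Keeping and changing $y$ then cost, respectively,
$$
k(y)=(y-\tau)^2-(z-\tau)^2,\qquad\lambda=2P^2+\tau^2-(z-\tau)^2 .
$$
We have $k(z)=0$, and $1/2\le k(y)\le P^2$ for $y\ne z$. Also $P^2<\lambda<3P^2$, and $(1-\beta^2)\lambda\le6P^2N/H\le1/4$.

Classify a decision by whether the current residue and the other residue of $y$ agree with those of $z$. The table gives the value of the proposed policy and the value of each one-step deviation from it.

| current, other | proposed policy | keep a wrong residue | change to a wrong residue |
|---|---|---|---|
| right, right | $0$ | – | $\lambda+\beta(k(y')+\beta\lambda)$ |
| right, wrong | $k(y)+\beta\lambda$ | – | $\lambda+\beta(1+\beta)\lambda$ |
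| wrong, right | $\lambda$ | $k(y)+\beta(k(y)+\beta\lambda)$ | $\lambda+\beta(k(y')+\beta\lambda)$ |
| wrong, wrong | $(1+\beta)\lambda$ | $k(y)+\beta(1+\beta)\lambda$ | $\lambda+\beta(1+\beta)\lambda$ |

Keeping a wrong residue loses at least $1/2-(1-\beta^2)\lambda\ge1/4$. Changing to a wrong residue loses at least $\beta^2\lambda\ge1/4$. So Bellman's equation holds, with the stated margin.

(b) Under any policy, the law of $(u,b,c)$ on live states is bounded by the initial one. Initially $y$ is uniform on $P$ values. Apply Lemma 4.1(c) with $\kappa'=P$.

(c) Fix $u$ and $b$, and start at a type-1 decision with $y=0$. The value $V_0$ of this state is at most zero, since keeping $y=0$ is free. Change both residues and then change both back. This returns to the same state, so the four residuals satisfy
$$
\sum_{i=0}^3\beta^i\psi_i=2NP^2\sum_{i=0}^3\beta^i-(1-\beta^4)V_0 .
$$
One of them is therefore at least $2NP^2$. Under the uniform law on $\mathbb K$, live cores have probability at least $1/4$. A given clock value, guess and residue have probability at least $1/(2NPq_2)$. Thus $\int_{\mathbb K}\psi_\theta\ge P/(4q_2)=q_1/4$. ∎

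The expert plays $r=z\bmod q_\sigma$ at the decisions covered by (a), any optimal action at the remaining decisions, and $r=0$ elsewhere.

## 5 Hardness analysis

Both systems satisfy Assumptions 2.1–2.3, have size parameters polynomial in $n$, and have efficient forward solvers. An efficient estimator can therefore simulate every resource allowed in Problem 2.4 by itself. Probabilities below are over the secrets, the demonstrations and the estimator's randomness.

**Theorem 5.1.** Let Assumption 2.5 hold. Fix $\kappa>1$, choose $\gamma$ with $(1-\gamma)^{-5}\le\kappa$, and let $H\ge n^{82}N$. In the portfolio system, $\mu_1$ is uniform and $\mu_t\le\kappa\mu_1$ for all $t$. Nevertheless, every efficient estimator that returns $\hat\theta\in\Theta$ has
$$
\Gamma(\hat\theta)\ge n^{-10},
$$
except with negligible probability. Consequently, for every fixed $\delta\in(0,1)$, Problem 2.4 has no solution with $N\le H^{1-\delta}$.

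**Theorem 5.2.** Let Assumption 2.5 hold, and let $H\ge n^{21}N$. In the residue system, the following statements hold except with negligible probability.

(a) Let an efficient estimator return $\hat\theta\in\mathbb R^{n+1}$ and a circuit for a function $\hat V$, both polynomially bounded. Then
$$
\Big|\mathbb E\,\psi(x_1,a_1;\hat\theta,\hat V)-\int_{\mathbb K}\psi(\cdot\,;\hat\theta,\hat V)\Big|\le\frac1n .
$$
If the pair is feasible for (2), its objective is at least $1-1/n$, whereas the optimal value is zero. If $\hat\theta\in\Theta$, then $\Gamma(\hat\theta)\ge1$.

(b) If an efficient estimator returns a circuit for a stationary policy, that policy is at least $1/20$ suboptimal from $\mu_1$ for the true cost.

(c) From demonstrations of length $N+1$, an efficient estimator recovers $\bar\theta$ exactly.

**Remark 5.3.** Part (a) says that the expert scores like uniformly random behaviour under every certificate that can be found efficiently. It covers every choice of basis, degree and solver for (2) that runs in polynomial time and returns a polynomially bounded pair. Neither theorem contradicts consistency for a fixed system. By Proposition 3.1, polynomially many demonstrations contain enough information in both examples.

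The proofs use two lemmas. The first provides samples for either modulus, with the same distribution of $u$.

**Lemma 5.4.** Suppose that an efficient algorithm repeatedly chooses $\sigma\in\{1,2\}$ and receives a fresh pair $(u,\zeta)$. Here $u$ is uniform on $\{0,\dots,U-1\}^n$, and $\zeta=(s^Tu+e)\bmod q_\sigma R$ with $e\sim\chi$. Under Assumption 2.5, it cannot distinguish these pairs from pairs in which $\zeta$ is uniform and independent of $u$.

**PROOF.** Reduce a sample from Assumption 2.5 modulo $q_\sigma R$. Add $q_\sigma Rk$ to its vector part, with $k$ uniform on $\{0,\dots,\lceil U/(q_\sigma R)\rceil-1\}^n$. Discard the sample unless all coordinates are below $U$. It is kept with probability at least $(1+1/n)^{-n}>1/3$, and its vector part is then uniform on the required box. This maps the two distributions of Assumption 2.5 to the two distributions above. ∎

A *null source* is an efficient sampler of independent trajectories that uses no secret.

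**Lemma 5.5.** Suppose that no efficient algorithm distinguishes the demonstrations from a null source. Let an efficient estimator, run on the demonstrations, return a polynomially bounded function $g$ of a trajectory, given by a possibly randomized circuit. For every fixed $k$, except with negligible probability, the means of $g$ on a fresh demonstration and on a null trajectory differ by at most $n^{-k}$.

**PROOF.** Run the estimator on the first $M$ input trajectories, enforcing its time bound and clipping $g$ to its bound. Average $g$ over polynomially many further input trajectories, and over as many self-generated null trajectories. Report whether the two averages differ by more than $n^{-k}/2$.

On null input, this happens with negligible probability by Hoeffding's inequality. Given the secrets, the demonstrations are independent, so the same inequality applies to them. If the claim failed, the test would therefore be a distinguisher. ∎

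**PROOF OF THEOREM 5.1.** Coverage is Lemma 4.3. We first show that the demonstrations can be simulated from the pairs in Lemma 5.4.

Consider polynomially many demonstrations, with $h$ and $h'$ random. Except with negligible probability, no two register contents share the same $r$, and no two values of $\omega'$ share their first $n$ digits. Each use of $h$ or $h'$ then involves a fresh random value. Hence each register content is uniform and independent of the mode, and each $\xi$ is independent of the visible noise coordinates. By coverage, the probability that any observed live state has $f\notin\mathcal G$ is also negligible.

Any $N$ consecutive steps contain exactly one offer. Up to negligible total variation, the demonstrations are therefore generated as follows:

1. Draw $x_1$ uniformly, and write uniform register contents at live states.
2. At the single offer $i$, accept with probability $\bar p_i$. Decline at all other steps.
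3. Draw the transitions from $Q$.

The secret enters only through (6). To simulate it, choose $\sigma$ uniformly and obtain $(u,\zeta)$. Accept with probability $\gamma$ if $(y_i-\lfloor\zeta/R\rfloor)\bmod q_\sigma\notin\{0,1\}$, and decline otherwise.

We have $\lfloor\zeta/R\rfloor=z\bmod q_\sigma$, unless $|e|>n^2$ or $s^Tu$ is within $n^2$ of a multiple of $R$. Some $s_j$ is nonzero with $|s_j|\le n^2$, and $u_j$ is uniform modulo $R$. So $s^Tu\bmod R$ takes any given value with probability at most $n^2/R$. The simulation thus errs with negligible probability.

With uniform $\zeta$, the simulator is a null source. It accepts with probability at least $\gamma/2$, independently of $u$, $y_i$ and $f$. By Lemma 5.4, the demonstrations are indistinguishable from this source.

Now take $g=\sum_{t=1}^N\psi_{\hat\theta}(x_t,a_t)$, which is explicit by Lemmas 4.1 and 4.2. With probability at least $\gamma/3$, a null trajectory starts in a live core with $f\in\mathcal G$. The offered $y_i$ is uniform on $\{-T,\dots,T\}$ and independent of $u$. Since $|\tau_{\hat\theta}|<T$,
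$$
\sum_{y=-T}^T2(1-|\tau_{\hat\theta}-y|)_+=2 .
$$
So the null mean of $g$ is at least $\gamma^2/(3(2T+1))$, for every $\hat\theta\in\Theta$. Lemma 5.5 with $k=10$, together with (1), gives
$$
\Gamma(\hat\theta)\ge\alpha^N\Big(\frac{\gamma^2}{3(2T+1)}-n^{-10}\Big)\ge n^{-10}.
$$
For the last claim, take $H=n^{\lceil82/\delta\rceil}$ and $\varepsilon=n^{-11}$. ∎

**PROOF OF THEOREM 5.2.** A demonstration contains at most one decision, and its type $\sigma$ is determined by the initial clock value. By the definitions of $b$ and $z$,
$$
(s^Tu+e)\bmod q_\sigma R=b+R\,(z\bmod q_\sigma).
$$
To simulate a live demonstration, draw $y$ and $c$, obtain $(u,\zeta)$ for the relevant $\sigma$, and set $b=\zeta\bmod R$. Play $r=\lfloor\zeta/R\rfloor$ at the decision. By Lemma 4.4(a), this is exact except with negligible probability.

With uniform $\zeta$ we obtain a null source. In it, $x_1$ is uniform on $X$, and the residue played is uniform and independent of the decision state. Lemmas 5.4 and 5.5 apply.

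(a) Take $g=\hat\theta^T\varphi(x_1,a_1)+\alpha\hat V(x_2)-\hat V(x_1)$. At a decision, the features and the kernel depend on $a$ only through the law of $[a]\bmod q_\sigma$. Elsewhere they do not depend on $a$. The null mean of $g$ is therefore exactly $\int_{\mathbb K}\psi(\cdot\,;\hat\theta,\hat V)$, and the inequality follows.

For a feasible pair, the remaining terms of (2) are nonnegative. By Lemma 4.4(c), the pair $(\bar\theta,V_{\bar\theta})$ is feasible, and its objective is zero. For $\hat\theta\in\Theta$, apply the inequality with $\hat V=V_{\hat\theta}$. Then (1) and Lemma 4.4(c) give $\Gamma(\hat\theta)\ge q_1/4-1/n\ge1$.

(b) Let $g$ indicate that $x_1$ lies in a live core and that the returned policy, applied at the decision state, selects a residue different from the demonstrated one. The null mean of $g$ is at least $(1-1/q_1)/4$. So its mean on a demonstration is at least $1/4-o(1)$.

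Up to the first decision, the law of the states does not depend on the policy. By Lemma 4.4(a), the returned policy thus loses at least $\alpha^N(1/4-o(1))N/4\ge1/20$.

(c) With probability at least $1/(4N)$, a demonstration starts in a live core at a decision. This event is observable and independent of $(u,e)$. A demonstration of length $N+1$ then shows both residues of $z$. Since $|z|<P/2$, they determine $z$, and hence the integer $b+Rz=s^Tu+e$.

The variable $(s^Tu+e)(u_j-\mathbb Eu_j)/\operatorname{Var}(u_j)$ has mean $s_j$. Its magnitude is $O(n^3)$, apart from a negligible Gaussian tail. By Hoeffding's inequality, averaging polynomially many copies and rounding recovers each $s_j$. ∎

## 6 Conclusions

Under coverage, one-step demonstrations carry enough information for IOC. Assuming LWE, that information cannot in general be extracted in polynomial time from demonstrations of length $H^{1-\delta}$. This holds even with a closed-form value function, a uniform initial distribution, and a coverage constant arbitrarily close to one. Length $H\ln\kappa+1$ suffices given a forward solver. A scalable version of the method in [1] must therefore use longer demonstrations or assume more structure.

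Three questions remain open. Our examples leave a polynomial factor in $n$ between the hard and the tractable lengths, and we have not optimized it. We do not know whether hardness holds for constant $\kappa$ when optimal decisions are unique. Finally, our constructions need growing dimension, so they say nothing about the best rates for low-dimensional systems.
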